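# When Does Backward Induction Solve Every Game on a Finite Two-Controller System? A Converse for Strategy-Independent Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite dynamic system is operated over a finite horizon by two controllers who recall their own observations and control actions. A game on the system is obtained by choosing stage costs and finite sets of side actions, which affect only the current cost and are not recorded. Nayyar, Gupta, Langbort and Başar showed that backward induction finds a Nash equilibrium when the beliefs based on common information do not depend on the strategies. A converse is proved: all games on a system can be solved in a single backward pass if and only if their assumptions hold after a lossless reduction of the controllers' information. The class of systems does not grow if the backward pass may prepare finitely many candidate control laws for a later forward pass, even if only zero-sum games have to be solved. For time-invariant systems with rational data, strategy independence at all horizons can be tested in polynomial time for a given finite time-invariant reduction. Whether such a system can be solved by backward induction at all horizons is undecidable.

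## I. Introduction

A finite-horizon stochastic game with an observed state can be solved from its last stage to its first, by the recursion that goes back to Shapley [2]. Play at time $t$ is settled before the earlier costs are examined. With asymmetric information, a controller's beliefs at time $t$ may depend on the strategies used before $t$, and these depend on the earlier costs. Nayyar, Gupta, Langbort and Başar [1] showed that backward induction survives when the belief on the state and the private information, given the common information, is strategy independent.

Their assumption has since been used for linear-Gaussian games [3] and for planning and learning with information sharing [4]. It has also been related to strictly quasi-classical information structures [5]. Without the assumption, sequential decompositions are known for teams [6], for zero-sum games [7] and for classes of nonzero-sum games [8]–[10]. These work on a continuum of beliefs, and in the nonzero-sum case they may have no solution [11].

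Is there some other class of systems on which backward induction always works? We show that, for finite systems with two controllers who recall their observations and control actions, there is none. We fix the dynamics and the observation channels. We let the costs vary, together with finite sets of side actions that enter only the costs. Every system then falls into one of two cases.

1. After information is discarded without loss, the system satisfies the assumptions of [1]. One pair of control laws for time $t$, computed from the stages $t,\dots,T$, then serves for all choices of the earlier stages.
2. For some zero-sum stages $t,\dots,T$, no finite list of control laws for time $t$ serves for all zero-sum choices of the earlier stages.

Our model designates no common information. In the first case it is constructed from the controllers' hierarchies of beliefs. We also show that no algorithm decides whether a time-invariant system is in the first case for every horizon.

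The closest earlier converse that we know is due to Koller and Milch [12]. Their graphical criterion determines whether one decision rule in an influence diagram can rely on another for some choice of the probabilities and utilities. Here the probabilities are fixed, and a control law may rely on earlier ones through any finite number of cases. Our notion of a lossless reduction is a form of the sufficient information of [10] and [11, Lemma 1]. Hierarchies of beliefs are as in Mertens and Zamir [13]. Eliciting them by nested scoring rules is an idea from [14] and, for zero-sum games, from [15]. The main new step is a zero-sum betting stage whose equilibria must move faster than any fixed control law can follow.

### A. Notation

Upper case letters denote random variables and calligraphic letters their ranges. We write $X_{a:b}$ for $(X_a,\dots,X_b)$. The controllers are $i$ and $j$, with $j\ne i$. The point mass at $\omega$ is $\delta_\omega$, and $\|\cdot\|$ is the Euclidean norm. The total mass of a nonnegative vector $m$ is $|m|$.

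### B. Organization

Section II describes the model. Section III proves the characterization, and Section IV treats decidability. Section V discusses the scope of the results, and Section VI concludes. Supporting proofs are in the appendices.

## II. The Basic Model

### A. The Dynamic System

At times $t=1,\dots,T$ there are a state $X_t$, observations $Y^1_t,Y^2_t$ and control actions $U^1_t,U^2_t$, all with finite ranges. Variables with time index $0$ are constants. Given the past,
$$
(X_t,Y^1_t,Y^2_t)\sim Q_t(\,\cdot\mid X_{t-1},U^1_{t-1},U^2_{t-1}).
$$
The information of controller $i$ is $I^i_t=(Y^i_{1:t},U^i_{1:t-1})$. We call these data a *system*. Sharing of information, with or without delay, is represented by including the messages in transit in the state.

Under *uniform play*, all control actions are drawn uniformly and independently. A history is *feasible* if it has positive probability under uniform play. No strategy gives positive probability to any other history.

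### B. Games on the System

A *stage* $G_t$ consists of nonempty finite sets $\mathcal A^1_t,\mathcal A^2_t$ of *side actions* and of real costs
$$
c^i_t(X_t,U^1_t,U^2_t,A^1_t,A^2_t),\qquad i=1,2.
$$
It is *zero-sum* if $c^1_t+c^2_t=0$. A game is a sequence $G_{1:T}$.

A control law $g^i_t$ maps $I^i_t$ to a distribution on $\mathcal U^i_t\times\mathcal A^i_t$, and we write $g_t=(g^1_t,g^2_t)$. All randomizations are independent. Controller $i$ minimizes $\mathbb E\sum_t c^i_t$, and Nash equilibrium has its usual meaning.

**Remark 1.** Side actions are not recorded in $I^i_t$, so the domain of $g_t$ does not depend on the earlier stages. A controller loses nothing by forgetting them. A strategy that uses past side actions can be replaced by the conditional laws of $(U^i_t,A^i_t)$ given $I^i_t$. This leaves both expected costs unchanged against every strategy of the opponent. In particular, every game has a Nash equilibrium.

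### C. Backward Induction

The following definitions do not refer to any particular algorithm.

**Definition 1.** A system is *backward solvable* if there are maps $\Psi_t$ such that, for every game $G_{1:T}$, the control laws $g_t=\Psi_t(G_{t:T})$ form a Nash equilibrium.

**Definition 2.** A *table* for $G_{t:T}$ is a set $\mathcal T$ of pairs of time-$t$ control laws such that, for every $G_{1:t-1}$, the game $G_{1:T}$ has a Nash equilibrium with $g_t\in\mathcal T$. A *zero-sum table* for zero-sum stages $G_{t:T}$ is required to have this property only for zero-sum $G_{1:t-1}$.

Backward solvability gives tables of size one. Finite tables also cover procedures whose backward pass prepares finitely many candidates at each time and whose forward pass chooses among them.

### D. Common and Private Information

A *reduction* consists of variables $P^1_t,P^2_t,C_t$ such that, on feasible histories, $(P^i_t,C_t)$ is a function of $I^i_t$ for each $i$. A strategy of controller $i$ is *reduced* if it uses $I^i_t$ only through $(P^i_t,C_t)$. The first two assumptions below are those of [1].

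**Assumption 1.** There are fixed maps $\zeta_{t+1},\xi^i_{t+1}$ such that $C_{t+1}=(C_t,Z_{t+1})$ and
$$
Z_{t+1}=\zeta_{t+1}(P^1_t,P^2_t,U^1_t,U^2_t,Y^1_{t+1},Y^2_{t+1}),\qquad P^i_{t+1}=\xi^i_{t+1}(P^i_t,U^i_t,Y^i_{t+1}).
$$

**Assumption 2 (Strategy independence).** For each feasible value $\mathbf c$ of $C_t$, the law of $(X_t,P^1_t,P^2_t)$ given $C_t=\mathbf c$ is the same distribution $\pi^{\mathbf c}_t$ under all reduced profiles that give $\mathbf c$ positive probability.

**Assumption 3 (Losslessness).** If controller $j$ uses a reduced strategy and controller $i$ uses any strategy, then the law of $(X_t,P^j_t)$ given $I^i_t$ is $\pi_t^{C_t}(\cdot\mid P^i_t)$.

These assumptions involve neither costs nor side actions.

## III. Main Results

### A. A Forward Algorithm

We first describe an algorithm that tries to build a reduction. It constructs *types* $\Theta^i_t$, which are functions of $I^i_t$, and distributions $\beta^i_t(\cdot\mid\theta)$ for $(X_t,\Theta^j_t)$. At time $0$ these objects are trivial. A *prescription* $\gamma$ assigns a distribution on control actions to each type of a controller. The uniform prescription is $\bar\gamma$.

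**Algorithm 1.** For $t=1,\dots,T$:

1. Define the *raw type* $R^i_t=(\Theta^i_{t-1},U^i_{t-1},Y^i_t)$, and let $\mathcal R^i_t$ be its set of feasible values. For $r=(\theta,u,y)\in\mathcal R^i_t$, a raw type $r'=(\theta',u',y')$ of controller $j$, and a time-$(t-1)$ prescription $\gamma$ of controller $j$, put
$$
m^\gamma_r(x,r')=\sum_{x^-}\beta^i_{t-1}(x^-,\theta'\mid\theta)\,\gamma(u'\mid\theta')\,Q_t(x,y,y'\mid x^-,u,u').
$$
Here $y,u$ occupy the places of controller $i$ in $Q_t$. If $m^\gamma_r\neq0$, let $\hat m^\gamma_r=m^\gamma_r/|m^\gamma_r|$.

2. Let $h_0(r)$ be empty. For $n\ge1$, let $\ell_n(r)$ be the law of $(x,h_{n-1}(r'))$ under $\hat m^{\bar\gamma}_r$, and let $h_n(r)=(\ell_1(r),\dots,\ell_n(r))$. Let $\ell^\gamma_n(r)$ be the law of the same pair $(x,h_{n-1}(r'))$ under $\hat m^\gamma_r$.

3. *Reject at order $n$* if $\ell^\gamma_n(r)\ne\ell_n(r)$ for some $i$, some $r\in\mathcal R^i_t$ and some deterministic $\gamma$ with $m^\gamma_r\neq 0$.

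4. If there is no rejection at any order, time $t$ is *passed*. Let $N$ be least such that $h_N$ and $h_{N+1}$ induce the same partitions of both $\mathcal R^1_t$ and $\mathcal R^2_t$. Put
$$
\Theta^i_t=h_N(R^i_t),\qquad \beta^i_t(\cdot\mid h_N(r))=\ell_{N+1}(r).
$$

The algorithm *accepts* if every time is passed.

The partitions in Step 4 become finer as $n$ grows. Once they repeat for both controllers, they never change again. Thus $N$ exists, every $h_n$ is a function of $h_N$, and Step 3 needs to be checked only at order $N+1$.

The map $\gamma\mapsto m^\gamma_r$ is affine, and every prescription is an average of deterministic ones. This has two consequences.

- If there is no rejection at order $n$, then $\ell^\gamma_n(r)=\ell_n(r)$ for all $\gamma$ with $m^\gamma_r\ne0$.
- If there is a rejection at order $n$, then for some $r$ two deterministic prescriptions give different values of $\ell^\gamma_n(r)$.

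Say that controller $j$ is *regular at time $s$* under a profile if $U^j_s$ is conditionally independent of $X_s$ given $(\Theta^j_s,I^i_s)$. For each value $\iota$ of $I^i_s$ with positive probability, there is then a prescription $\gamma_\iota$ such that
$$
\mathbb P(U^j_s=u'\mid X_s,\Theta^j_s,I^i_s=\iota)=\gamma_\iota(u'\mid\Theta^j_s).
$$

**Lemma 1.** Suppose that all times before $t$ are passed and that controller $j$ is regular at those times. Let $\iota=(\iota^-,u,y)$ be a feasible value of $I^i_t$ with raw type $r$, where $\iota^-$ has positive probability. Then
$$
\mathbb P(X_t=x,R^j_t=r',I^i_t=\iota)=\mathbb P(I^i_{t-1}=\iota^-,U^i_{t-1}=u)\;m_r^{\gamma_{\iota^-}}(x,r').\tag{1}
$$
If time $t$ is also passed, the law of $(X_t,\Theta^j_t)$ given $I^i_t$ is $\beta^i_t(\cdot\mid\Theta^i_t)$.

*Proof.* See Appendix A. ∎

Applied to uniform play, (1) shows that $m^{\bar\gamma}_r$ is nonzero and is supported on feasible raw types. Hence Step 2 is well defined, and $h_n$ is the hierarchy of beliefs up to order $n$ under uniform play.

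### B. The Characterization

**Theorem 1.** For a system as in Section II, the following are equivalent.

- (a) Some reduction satisfies Assumptions 1–3.
- (b) The system is backward solvable.
- (c) For every $t$, every $G_{t:T}$ has a finite table.
- (d) For every $t$, every zero-sum $G_{t:T}$ has a finite zero-sum table.
- (e) Algorithm 1 accepts.

The implications (b)⇒(c)⇒(d) are immediate. The next two lemmas give (e)⇒(a)⇒(b). The second is the theorem of [1], combined with a standard sufficiency argument.

**Lemma 2.** Suppose that Algorithm 1 accepts. Join two time-$t$ types $\theta^1,\theta^2$ by an edge if they occur together on a feasible history. Let $K_t$ be the connected component containing $\Theta^1_t$ and $\Theta^2_t$. Then $P^i_t=\Theta^i_t$ and $C_t=K_{1:t}$ form a reduction satisfying Assumptions 1–3.

*Proof.* See Appendix B. ∎

**Lemma 3.** Condition (a) implies condition (b).

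*Proof.* See Appendix B. ∎

It remains to prove (d)⇒(e).

### C. Controlling Play Through the Costs

For a law $\lambda$ of $(X_t,I^1_t,I^2_t)$, let $(G_t,\lambda)$ be the one-stage Bayesian game with prior $\lambda$ in which controller $i$ observes $I^i_t$ and pays $c^i_t$. Call $g_{1:t}$ *myopic* for $G_{1:t}$ if each $g_s$ is an equilibrium of $(G_s,\lambda_s)$, where $\lambda_s$ is the law induced by $g_{1:s-1}$.

**Lemma 4.** Let $G_{1:t}$ be zero-sum stages, and let the stages after $t$ have zero costs. If $\mathcal T$ is a finite zero-sum table for $G_{t:T}$, then some myopic profile for $G_{1:t}$ has $g_t\in\mathcal T$.

*Proof.* See Appendix C. ∎

Costs cannot depend directly on a controller's information, so we make the controllers report their beliefs. A *report of order $n$* is a side action $a^i=(a^i_1,\dots,a^i_n)$ with $a^i_k\in\{\ell_k(r):r\in\mathcal R^i_t\}$. Call a law $\lambda$ on feasible histories *correct to order $n$* if, for both $i$ and all $k\le n$, the law of $(X_t,h_{k-1}(R^j_t))$ given $I^i_t$ is $\ell_k(R^i_t)$.

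**Lemma 5.** Suppose that all times before $t$ are passed. For each $n\ge0$ and $\bar F>0$ there is a function $S(X_t,a^1,a^2)$ with the following property. Let $G_t$ be a zero-sum stage in which each controller chooses a report of order $n$, along with other actions. Suppose that controller 1 pays $S+F$, where $F$ is any function of the state and the actions with $|F|\le\bar F$. If $\lambda$ is correct to order $n$, then $a^i=h_n(R^i_t)$ almost surely, for both $i$, in every equilibrium of $(G_t,\lambda)$.

*Proof.* See Appendix C. ∎

**Lemma 6.** Let $t\geq2$, and suppose that all times before $t$ are passed. Fix control actions for both controllers at the times before $t-1$. For time $t-1$, fix an action $u$ of controller 1 and a prescription $\gamma$ of controller 2. There are zero-sum stages $G_{1:t-1}$ for which every myopic profile plays the fixed actions almost surely and satisfies
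$$
\mathbb P(U^2_{t-1}=u'\mid X_{t-1},\Theta^2_{t-1},I^1_{t-1})=\gamma(u'\mid\Theta^2_{t-1}).\tag{2}
$$

*Proof.* See Appendix C. ∎

Equation (2) does not determine the control law of controller 2, who may correlate its action with irrelevant private observations. By changing that correlation it can obtain a continuum of behaviors from a single time-$t$ control law. It is therefore not enough to find a stage whose equilibrium varies with $\gamma$. The proof below works near a deterministic prescription, where this freedom is small.

### D. Proof That (d) Implies (e)

Suppose that Algorithm 1 rejects at time $t$, and let $n$ be the least order of rejection. We have $t\ge2$, since there is only one prescription at time $0$. By symmetry we may assume that there are $r\in\mathcal R^1_t$ and deterministic prescriptions $\gamma_0,\gamma_1$, with $m_r^{\gamma_0}$ and $m_r^{\gamma_1}$ nonzero, such that
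$$
\nu:=\ell_n^{\gamma_0}(r)\ \ne\ \nu':=\ell_n^{\gamma_1}(r).
$$
Put $W=(X_t,h_{n-1}(R^2_t))$, and choose a value $\omega$ with $\nu'(\omega)>\nu(\omega)$.

*Step 1: A family of priors.* Let $\iota^*=(\iota^-,u,y)$ be a feasible value of $I^1_t$ with raw type $r$. Fix control actions before time $t-1$ under which $\iota^-$ has probability $q>0$. Let $\gamma_p=(1-p)\gamma_0+p\gamma_1$.

A *$p$-law* is a law of $(X_t,I^1_t,I^2_t)$ induced by a profile that plays these actions, plays $U^1_{t-1}=u$, and satisfies (2) with $\gamma=\gamma_p$. There is exactly one $0$-law, which we call $\lambda_0$. Every $p$-law $\lambda$ has three properties.

(i) Its total variation distance from $\lambda_0$ is at most $p$. Indeed, the two systems can be coupled to agree unless $U^2_{t-1}$ differs from the action prescribed by $\gamma_0$.

(ii) It is correct to order $n-1$. Both controllers are regular before $t$, so this follows from (1) and the minimality of $n$.

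(iii) By (1),
$$
\lambda(I^1_t=\iota^*,\,W=\cdot\,)=q\big[(1-p)|m_r^{\gamma_0}|\,\nu+p\,|m_r^{\gamma_1}|\,\nu'\big].
$$
In particular, with $\rho=q\,|m_r^{\gamma_1}|\,(\nu'(\omega)-\nu(\omega))>0$,
$$
\mathbb E_\lambda\Big[\mathbf 1_{\{I^1_t=\iota^*\}}\big(\mathbf 1_{\{W=\omega\}}-\nu(\omega)\big)\Big]=\rho p.\tag{3}
$$

*Step 2: The stage $G_t$.* Let $\mathcal L$ be the finite set of conditional laws of $W$ given $I^1_t$ under $\lambda_0$. It contains $\nu$. Write $\lambda(\iota,\iota')$ for the probability that $(I^1_t,I^2_t)=(\iota,\iota')$. Choose positive constants $\kappa,\eta,w$ such that

- $\kappa<\rho$;
- $\eta$ is less than every positive value of $\lambda_0(\iota^*,\iota')$, so that $\eta<1$;
- $w\|f-f'\|^2>1$ for all distinct $f,f'\in\mathcal L$.

In $G_t$, both controllers make reports of order $n-1$. Controller 1 also chooses a forecast $f\in\mathcal L$ and a bet $b\in\{0,1\}$. Controller 2 also chooses $d\in\{0,1\}$, which shifts the price of the bet. With $\hat W=(X_t,a^2)$, define
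$$
\Phi=b\Big(\mathbf 1_{\{\hat W=\omega\}}-f(\omega)-\kappa\big(d-\tfrac12\big)\Big)+\eta\kappa d,
$$
$$
c^1_t=-c^2_t=S+w\|f-\delta_{\hat W}\|^2-\Phi.
$$
Here $S$ comes from Lemma 5, with $\bar F$ a bound on the remaining terms. All later costs are zero. These stages do not depend on $p$. By (ii) and Lemma 5, $\hat W=W$ almost surely in every equilibrium of $(G_t,\lambda)$, for every $p$-law $\lambda$.

*Step 3: Equilibria for $\lambda_0$.* Let $g_t$ be an equilibrium of $(G_t,\lambda_0)$, and put $D(\iota)=\mathbb P_{\lambda_0}(d=1\mid I^1_t=\iota)$. We show that $D\equiv\frac12$.

A wrong forecast raises the expected quadratic term by more than $1$ and changes $\Phi$ by at most $1$. So $f$ is the true conditional law of $W$. Since the bet is also optimal,
$$
\mathbb E\,\Phi=\kappa\sum_\iota\lambda_0(\iota)\Big[\big(\tfrac12-D(\iota)\big)^++\eta D(\iota)\Big].
$$
By choosing $d$ with a fair coin, controller 2 can make $\mathbb E\,\Phi=\eta\kappa/2$ without changing the other terms of its cost. Hence
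$$
\sum_\iota\lambda_0(\iota)\Big[\big(\tfrac12-D(\iota)\big)^+-\eta\big(\tfrac12-D(\iota)\big)\Big]\le0.
$$
Since $0<\eta<1$, each bracket is nonnegative and vanishes only when $D(\iota)=\frac12$. This proves the claim.

*Step 4: The same $g_t$ fails for small $p>0$.* Suppose that $g_t$ is also an equilibrium of $(G_t,\lambda)$ for a $p$-law $\lambda$ with $p>0$. By (iii), the law of $W$ given $\iota^*$ depends only on $p$ and tends to $\nu$ as $p\to0$. The inequalities defining $w$ are strict, so for small $p$ controller 1 forecasts $\nu$ at $\iota^*$.

Consider
$$
\varphi=\mathbf 1_{\{I^1_t=\iota^*\}}\Big(g^2_t(d=1\mid I^2_t)-\tfrac12\Big).
$$
It takes values in $[-\frac12,\frac12]$, and $\mathbb E_{\lambda_0}\varphi=0$ by Step 3. So $\mathbb E_\lambda\varphi\le p$ by (i). By (3), the gain from betting at $\iota^*$, multiplied by $\lambda(\iota^*)$, is
$$
\rho p-\kappa\,\mathbb E_\lambda\varphi\ \ge\ (\rho-\kappa)p\ >\ 0.
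$$
Controller 1 therefore chooses $b=1$ with certainty at $\iota^*$.

Now let $\lambda_0(\iota^*,\iota')>0$. For small $p$, (i) gives $\lambda(\iota^*,\iota')>\eta$, and hence $\mathbb P_\lambda(b=1\mid I^2_t=\iota')>\eta$. Switching from $d=0$ to $d=1$ at $\iota'$ changes the conditional cost of controller 2 by
$$
\kappa\big(\eta-\mathbb P_\lambda(b=1\mid I^2_t=\iota')\big)<0.
$$
So $g^2_t$ chooses $d=1$ at every such $\iota'$. This gives $D(\iota^*)=1$, contradicting Step 3.

The smallness required of $p$ depended on neither $g_t$ nor $\lambda$. Thus there is $p_0>0$ such that no pair of control laws is an equilibrium both for $\lambda_0$ and for a $p$-law with $0<p<p_0$.

*Step 5: Conclusion.* Suppose that $G_{t:T}$ has a finite zero-sum table $\mathcal T$. By Lemmas 4 and 6, for every $p\in(0,1)$ some member of $\mathcal T$ is an equilibrium of $(G_t,\lambda)$ for some $p$-law $\lambda$. One member serves along a sequence $p\to0$. By (i) and the continuity of expected costs in the prior, it is also an equilibrium for $\lambda_0$. This contradicts Step 4 and completes the proof of Theorem 1. ∎

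### E. An Example Illustrating Algorithm 1

No fixed order of beliefs is enough in Step 3 of the algorithm, even when $T=2$. We use the information structure of the electronic mail game [16].

Fix $k\ge1$. At time 1 the state and the observations are constant. Controller 1 has a single action, and controller 2 chooses $u\in\{0,1\}$. Then an integer $H$ is drawn uniformly from $\{0,\dots,2k\}$, and $X_2=\mathbf 1_{\{H=0\}}$. Controller 1 observes $\lfloor H/2\rfloor$. Controller 2 observes $\lceil H/2\rceil$ and, if $u=1$, also whether $H=2k$.

Let the *level* of a raw type be the least value of $H$ that it considers possible. Call $h_0$ trivial. Call $h_n$ *trivial* if each of its entries is concentrated on state $0$ and a trivial hierarchy of the opponent. By induction, a raw type of level at least $m$ has trivial $h_m$. A raw type of level exactly $m$ has nontrivial $h_{m+1}$, except for the level-$2k$ type of controller 2.

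It follows that $h_{2k-1}(R^2_2)$ is a function of $H$ alone, so there is no rejection up to order $2k$. The level-$2k$ type of controller 1 is certain that $h_{2k}(R^2_2)$ is trivial if $u=1$ is prescribed, and certain that it is nontrivial if $u=0$ is prescribed. So the algorithm rejects at order $2k+1$. The action has no effect on the state, yet some zero-sum last stage has no finite table.

## IV. Recognizing Backward Solvable Systems

Call a system *time-invariant* if its ranges do not depend on $t\geq1$, the kernel $Q_t$ does not depend on $t\ge2$, and all probabilities are rational. It then defines a system for every horizon.

**Theorem 2.**

1. Suppose that a time-invariant system is given together with a reduction satisfying Assumption 1. Suppose that the ranges of $P^i_t$ and $Z_t$ are fixed finite sets, and that the maps $\xi^i,\zeta$ do not depend on time. With all data listed explicitly, one can decide in polynomial time whether Assumption 2 holds at all horizons.
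2. The set of time-invariant systems that are backward solvable at all horizons is $\Pi^0_1$-complete, and hence undecidable. This holds even when controller 1 has one control action and controller 2 has two.

*Proof.* See Appendix D. ∎

Part 1 is a direct adaptation of Tzeng's equivalence test for probabilistic automata [17]. Part 2 shows that no decidable structural condition describes exactly the time-invariant systems on which backward induction always works.

## V. Discussion

### A. Noisy Private Observations

**Corollary 1.** Suppose that every pair $(y^1,y^2)$ has positive probability under every distribution $Q_t(\cdot\mid x,u^1,u^2)$. If condition (d) holds, then the law of each $X_t$ is the same under all open-loop sequences of control actions.

*Proof.* Take a reduction as in (a). Every pair of values of $I^1_t$ and $I^2_t$ is feasible, so $C_t$ is constant. Open-loop strategies are reduced, and Assumption 2 applies. ∎

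### B. The Case of Team Problems

If the controllers have the same costs, an optimal deterministic profile is a Nash equilibrium. The deterministic control laws therefore form a finite table for team problems on every system. Thus zero-sum games cannot be replaced by teams in (d). It was observed in [1, Section VI] that the method there can dispense with strategy independence for teams but not for games. Theorem 1 shows that this difference persists for every method that yields finite tables.

### C. Approximate Equilibria

Define zero-sum $\varepsilon$-tables by allowing $\varepsilon$-Nash equilibria in Definition 2. For the stages built in Section III-D, their minimal size tends to infinity as $\varepsilon\to0$. Otherwise, tables of bounded size would converge entry by entry along a sequence $\varepsilon\to0$. By compactness of the strategy sets, the limit would be a finite zero-sum table.

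### D. Scope of the Model

Side actions are needed for Theorem 1. Without them, controller 1 in Section III-E makes no decisions. Every game on that system is then a single-controller problem, which dynamic programming solves although (a) fails.

The model of [1] also allows controllers that are forced to forget observations or control actions. Theorem 1 makes no claim about such memory constraints.

## VI. Concluding Remarks

For the finite two-controller systems considered here, the assumptions of [1], taken up to lossless reduction, describe exactly when backward induction solves every game. When they fail, infinitely many control laws may be needed at a single time, even in zero-sum games.

We have not treated three or more controllers. There, a change in one controller's beliefs may require simultaneous deviations by two others, and the first-order estimate (3) need not hold. It would also be useful to know how fast $\varepsilon$-tables must grow.

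## Appendix A. Proof of Lemma 1

We use induction on $t$. Given $I^i_{t-1}=\iota^-$, the pair $(X_{t-1},\Theta^j_{t-1})$ has law $\beta^i_{t-1}(\cdot\mid\theta)$, where $\theta$ is the type at $\iota^-$. This is trivial for $t=1$ and is the induction hypothesis otherwise. By regularity, $(X_{t-1},\Theta^j_{t-1},U^j_{t-1})$ has conditional law
$$
\beta^i_{t-1}(x^-,\theta'\mid\theta)\,\gamma_{\iota^-}(u'\mid\theta').
$$
Given $\iota^-$, the action $U^i_{t-1}$ is independent of this triple. Multiplying by $Q_t$ and summing over $x^-$ gives (1).

By (1), the law of $(X_t,h_N(R^j_t))$ given $I^i_t=\iota$ is $\ell^{\gamma_{\iota^-}}_{N+1}(r)$. If time $t$ is passed, this equals $\ell_{N+1}(r)=\beta^i_t(\cdot\mid h_N(r))$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

*Lemma 2.* Either type determines $K_t$, so $C_t$ is a function of each $I^i_t$. Assumption 1 holds because $\Theta^i_{t+1}$ and $K_{t+1}$ are functions of $(\Theta^i_t,U^i_t,Y^i_{t+1})$.

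A controller who uses a reduced strategy is regular at all times, since the opponent's information determines $C_t$. By Lemma 1, the law of $(X_t,\Theta^j_t)$ given $I^i_t$ is $\beta^i_t(\cdot\mid\Theta^i_t)$ whenever the strategy of $j$ is reduced.

Let $\mu$ be the law of $(X_t,\Theta^1_t,\Theta^2_t)$ under uniform play. Let $\mu'$ be its law given $C_t=\mathbf c$ under a reduced profile. Since $C_t$ is a function of $I^i_t$, we have, for both $i$,
$$
\mu(x,\theta^1,\theta^2)=\mu(\theta^i)\beta^i_t(x,\theta^j\mid\theta^i),\qquad
\mu'(x,\theta^1,\theta^2)=\mu'(\theta^i)\beta^i_t(x,\theta^j\mid\theta^i).
$$
Along every edge, therefore, $\mu'(\theta^1)/\mu(\theta^1)=\mu'(\theta^2)/\mu(\theta^2)$. So $\mu'$ is a constant multiple of $\mu$ on each component. It is supported on the time-$t$ component specified by $\mathbf c$, and hence equals $\mu$ conditioned on that component. This proves Assumption 2. The conditional laws of this distribution are the $\beta^i_t$, which proves Assumption 3. ∎

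*Lemma 3.* We follow [1]. Put $V^i_{T+1}=0$. For each feasible value $\mathbf c$ of $C_t$, consider the finite Bayesian game with prior $\pi^{\mathbf c}_t$ in which controller $i$ observes $P^i_t$ and pays $c^i_t+V^i_{t+1}(\mathbf c,Z_{t+1})$. Select a mixed equilibrium by a fixed rule, and let $V^i_t(\mathbf c)$ be its expected costs. This defines reduced control laws $g_t$ that depend only on $G_{t:T}$.

Fix $g^j$. By Assumption 2, every reduced strategy of controller $i$ satisfies
$$
\mathbb E\big[c^i_t+V^i_{t+1}(C_{t+1})\mid C_t\big]\ge V^i_t(C_t),
$$
with equality for $g^i$. Summing over $t$ shows that $g^i$ is optimal among reduced strategies.

Now let controller $i$ use any strategy, and condition on $(I^i_t,U^i_t,A^i_t)$. By Assumptions 1 and 3, the expected current cost and the law of $(P^i_{t+1},C_{t+1})$ are fixed functions of $(P^i_t,C_t,U^i_t,A^i_t)$. Controller $i$ thus faces a Markov decision problem with state $(P^i_t,C_t)$, and it has a reduced best response. Hence $g$ is a Nash equilibrium. ∎

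## Appendix C. Proofs of Lemmas 4–6

*Lemma 4.* For $M\ge1$, multiply the costs of $G_s$ by $M^{t-s}$ for each $s<t$. The resulting game has a Nash equilibrium $g^M$ with $g^M_t\in\mathcal T$.

A deviation at time $s$ alone leaves the earlier costs unchanged. It changes the later costs by $O(M^{t-s-1})$, and not at all if $s=t$. So no controller can gain more than $O(1/M)$ by deviating from $g^M_s$ in the unscaled one-stage game with the induced prior. Take a convergent subsequence as $M\to\infty$. The limit is myopic by continuity, and its time-$t$ component lies in the finite set $\mathcal T$. ∎

*Lemma 5.* Regard $a^i_k$ as a distribution on the possible values of $(X_t,a^j_{1:k-1})$. Put
$$
s^i_k=\big\|a^i_k-\delta_{(X_t,a^j_{1:k-1})}\big\|^2\in[0,2],\qquad S=\sum_{k=1}^n w_k(s^1_k-s^2_k).
$$
Let $\Delta>0$ be a lower bound for the squared distance between distinct possible values of any $a^i_k$. Choose $w_n,\dots,w_1$ so that
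$$
w_k\Delta>2\bar F+2\sum_{l>k}w_l.
$$

Suppose inductively that both controllers report truthfully below order $k$. Given $I^i_t$, the pair $(X_t,a^j_{1:k-1})$ then has law $\ell_k(R^i_t)$. So the conditional mean of $s^i_k$ is $\|a^i_k-\ell_k(R^i_t)\|^2$ plus a term that does not depend on the action of controller $i$.

Correcting a wrong $a^i_k$, while keeping the rest of the action, saves at least $w_k\Delta$ in this term. The only other terms affected are $F$ and the $s^j_l$ with $l>k$. By the choice of $w_k$, the correction is strictly profitable. So the reports of order $k$ are truthful almost surely. ∎

*Lemma 6.* At a time $s<t-1$ with fixed actions $u^1_s,u^2_s$, let
$$
c^1_s=-c^2_s=\mathbf 1_{\{U^1_s\ne u^1_s\}}-\mathbf 1_{\{U^2_s\ne u^2_s\}}.
$$
A myopic profile plays the fixed actions. By Lemma 1, the resulting law at time $t-1$ is correct to every order.

At time $t-1$, both controllers make reports of the order $N$ that defines the types at that time. Controller 1 also chooses an audit $(\sigma,x,\theta',u')$, with $\sigma=\pm1$. The audit pays controller 1
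$$
\Lambda=\sigma\,\mathbf 1_{\{X_{t-1}=x,\ a^2=\theta'\}}\big(\mathbf 1_{\{U^2_{t-1}=u'\}}-\gamma(u'\mid\theta')\big).
$$
Let $c^1_{t-1}=-c^2_{t-1}=S+\mathbf 1_{\{U^1_{t-1}\ne u\}}-\Lambda$, with $S$ from Lemma 5 for $\bar F=2$. In equilibrium, $a^2=\Theta^2_{t-1}$ and $U^1_{t-1}=u$ almost surely.

Controller 2 can make $\mathbb E\Lambda=0$ by keeping its report and drawing its control action from $\gamma$. So $\mathbb E\Lambda\le0$ in equilibrium. Since the audit is optimal,
$$
\mathbb E\Lambda=\mathbb E\max_{x,\theta',u'}\Big|\,\mathbb E\Big[\mathbf 1_{\{X_{t-1}=x,\ \Theta^2_{t-1}=\theta'\}}\big(\mathbf 1_{\{U^2_{t-1}=u'\}}-\gamma(u'\mid\theta')\big)\,\Big|\,I^1_{t-1}\Big]\Big|.
$$
Every conditional expectation on the right must therefore vanish, which is (2). ∎

## Appendix D. Proof of Theorem 2

### 1) The polynomial-time test

Let $\mathcal S$ be the range of $(X_t,P^1_t,P^2_t)$. In this part a prescription maps private information to distributions on control actions. For a pair $\gamma=(\gamma^1,\gamma^2)$, let $M_z(\gamma)$ be the matrix whose $(s',s)$ entry is the probability of moving from $s$ to $s'$ with increment $z$.

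Along a common history $z_{1:t}$, with $z_1$ the value of $C_1$, the unnormalized belief is
$$
\alpha=M_{z_t}(\gamma_{t-1})\cdots M_{z_2}(\gamma_1)\,\alpha_{z_1},
$$
where $\alpha_{z_1}$ is the unnormalized initial belief. Any sequence of prescriptions can occur. Let $\bar\alpha$ be the same product under uniform prescriptions. Its support contains that of $\alpha$. So Assumption 2 holds exactly when every matrix $\alpha\bar\alpha^{\top}$ is symmetric.

These matrices span the smallest subspace that contains each $\alpha_{z_1}\alpha_{z_1}^\top$ and is invariant under the maps
$$
B\mapsto M_z(\gamma)\,B\,M_z(\bar\gamma)^\top.
$$
Since $M_z$ is affine in each $\gamma^i$ separately, each $\gamma^i$ may be restricted to an affine basis of at most $|\mathcal P^i||\mathcal U^i|$ deterministic prescriptions. We obtain a basis of the subspace by adding linearly independent images one at a time. It has at most $|\mathcal S|^2$ elements, each produced by at most $|\mathcal S|^2$ applications of the maps. It can therefore be computed, and tested for symmetry, in polynomial time.

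### 2) Undecidability

Algorithm 1 uses only rational arithmetic. By Theorem 1, a system fails to be backward solvable at some horizon exactly when the algorithm eventually rejects. So the property is in $\Pi^0_1$.

For hardness we use the fact that non-halting of two-counter machines, started with zero counters, is $\Pi^0_1$-complete [18]. An instruction increments a counter, halts, or branches on whether a counter is zero and decrements it if it is not. We may assume that the first instruction is not a halt. The simulation of integer matrices by probabilities follows [19]. The use of a vanishing product as a zero test is in the spirit of [20].

*Paths.* A *path* is a sequence of $n$ steps from the first instruction to a halt, in which either branch may be taken at each test. Along a path, define integers $v_1(k),v_2(k),L(k)$, all initially zero, as follows.

- An increment adds $1$ to its counter.
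- A nonzero branch subtracts $1$ from its counter.
- A zero branch adds the counter to $L$ and resets the counter to $0$.

The path is the true computation if and only if none of the $3n$ numbers
$$
v_1(k)+1,\qquad v_2(k)+1,\qquad L(n)-k\qquad(1\le k\le n)\tag{4}
$$
is zero. Indeed, the true computation has nonnegative counters and $L=0$. Conversely, if no counter reaches $-1$, the counters stay nonnegative and $0\le L(n)\le n$. If also $L(n)\notin\{1,\dots,n\}$, then $L(n)=0$, and every branch taken was the right one.

*Coins.* At step $k$, toss three fair coins $w_k,w'_k,w''_k\in\{0,1\}$. Let $\chi$ be the parity of all $3n$ coins, and let
$$
\Sigma=\sum_{k=1}^n\Big[w_k\big(v_1(k)+1\big)+w'_k\big(v_2(k)+1\big)+w''_k\big(L(n)-k\big)\Big].
$$
Given the path,
$$
\mathbb E\big[(-1)^\chi\tau^\Sigma\big]=\prod_a\frac{1-\tau^a}{2},
$$
where $a$ runs through (4). The parity is uniform, so it is independent of $\Sigma$ exactly when this Laurent polynomial in $\tau$ vanishes. Hence *$\chi$ is independent of $\Sigma$ if and only if the path is not the true computation.*

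*Encoding $\Sigma$ in a belief.* Let $z_k\in\mathbb Z^{11}$ list

- the five numbers $1,k,v_1(k),v_2(k),L(k)$;
- the same five numbers multiplied by $w''_1+\dots+w''_k$;
- the sum $\sum_{l\le k}\big[w_l(v_1(l)+1)+w'_l(v_2(l)+1)-l\,w''_l\big]$.

Then $z_0=e_1$ and $z_k=Az_{k-1}$, where the integer matrix $A$ depends only on the instruction, the branch and the three coins of step $k$. Also, $\Sigma$ is the sum of two fixed coordinates of $z_n$.

Choose a rational $\epsilon>0$ such that every column of every $\epsilon A$ has $\ell^1$ norm at most $1$. The convex hull of $\mathcal H=\{0,\pm e_1,\dots,\pm e_{11}\}$ is the $\ell^1$ unit ball. So for each $H\in\mathcal H$ and each $A$ there is a rational distribution on $\mathcal H$ with mean $\epsilon AH$.

*The system.* While the machine runs, the state consists of the current instruction, a vector $H\in\mathcal H$ and the parity of the coins so far. Initially $H=e_1$ and the parity is $0$. At each step, nature picks an available branch uniformly and tosses the coins, independently of $H$. It then draws the next vector with mean $\epsilon AH$. Both controllers observe the step taken. Controller 1 also observes the coins.

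From a halting instruction, the state moves to a bit $B\in\{-1,1\}$ whose conditional mean is the sum of the two fixed coordinates of $H$. Both controllers observe the symbol "stop". Controller 2 also observes $\chi$ if its preceding action was "look". This is the only effect of its two actions, and controller 1 has a single action. Afterwards the state is absorbed and both controllers observe "end". By construction,
$$
\mathbb E[B\mid\text{path, coins}]=\epsilon^n\Sigma.\tag{5}
$$

*If the machine does not halt.* Let $C_t$ be the history of public symbols, and let $P^2_t$ be constant. Let $P^1_t$ be $Y^1_{1:t}$ before the stop, $\epsilon^n\Sigma$ at the stop, and a constant afterwards. Assumption 1 is clear. Assumption 2 holds because actions do not affect $(X_t,P^1_t,C_t)$.

Assumption 3 is immediate except at the stop. There it holds for controller 1 by (5). It holds for controller 2 because no path is the true computation. Given the path, $\chi$ is independent of $\Sigma$, and by (5) it is independent of $(B,\Sigma)$. By Theorem 1 the system is backward solvable at every horizon.

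*If the machine halts after $n$ steps.* Suppose that Algorithm 1 has not rejected before time $t=n+2$, and consider histories along the true computation. By Lemma 1 and (5), $\ell_1(R^1_t)$ is a one-to-one function of $\Sigma$ on these histories. So $h_2(R^2_t)$ determines the conditional law of $\Sigma$ held by controller 2.

If controller 2 does not look, $h_2(R^2_t)$ takes a single value $h^*$. If it looks, the value is never $h^*$. This is because the two laws of $\Sigma$ given $\chi$ differ from each other, and hence from their average.

Controller 1 knows the path. By (1), it gives $h^*$ probability one under the prescription "never look" and probability zero under "always look". Algorithm 1 therefore rejects at order 3, and the system is not backward solvable at horizon $n+2$. ∎
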